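\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\bbR{\mathbb R}\def\rd{\,{\rm d}}\def\eps{\varepsilon}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cI{\mathcal I}\def\cF{\mathcal F}
\let\phi\varphi
\def\qed{\quad$\blacksquare$\medskip}

\title{Sharp Cram\'er--Rao inequalities with power weights on the line
involving generalized Gaussian densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the weighted Cram\'er--Rao inequality on the real line with weight
$|x|^c$, $c>-1$, moment order $\alpha$ and R\'enyi order $p$, assuming that the
generalized Gaussian has a finite weighted moment. For $1<\alpha\le2$ we prove that
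the generalized Gaussian is extremal if and only if
$p\ge\min\{1,\alpha c/((\alpha-1)(1+c))\}$. For every $\alpha>2$ this criterion
fails for some $c$ and $p$. For $c\ge1/(\alpha-1)$ and $c/(1+c)<p<1$, the best
constant is exactly $2^{p-1}$ times the generalized Gaussian value.
\end{abstract}

\section{The weighted Cram\'er--Rao product}

The product of the variance and the Fisher information is smallest for Gaussian
densities. Lutwak, Yang and Zhang \cite{LYZ} extended this fact to moments of order
$\alpha$ and to a Fisher information attached to the R\'enyi entropy of order $p$.
Their extremals are the generalized Gaussians, and their proof multiplies a
moment-entropy inequality by a Fisher information (Stam) inequality. See
\cite{Be,WY} for further unweighted versions.

Yasaei Sekeh \cite{YS} introduced a weight function $\phi$ into all three
inequalities, with the powers $|x|^c$ as the main examples. The Cram\'er--Rao
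inequality of \cite[Theorem 3.3]{YS} contains auxiliary weights and correction
terms depending on the density. We ask how far it can be improved for power
weights: when is there an inequality without corrections that has the generalized
Gaussian as an extremal?

Throughout, $1<\alpha<\infty$, $\alpha^{-1}+\beta^{-1}=1$, $c>-1$, and
\[
\phi(x)=|x|^c,\quad n=1+c,\quad \eps=1-p,\quad \gamma=1-n\eps,\quad
\lambda=1-\frac{c}{\alpha-1}=n-\beta c .
\]
We always assume
\begin{equation}\label{range}
p>\frac n{n+\alpha},
\end{equation}
which says that the generalized Gaussian has a finite weighted moment. We write
$[t]^s=|t|^s\,{\rm sgn}\,t$.

\begin{defn}
For a locally absolutely continuous $f:\bbR\to[0,\infty)$, $f\not\equiv0$, the
weighted mass, generalized moment and weighted Fisher information of \cite{YS} are
\[
M(f)=\int\phi f,\qquad \mu(f)=\int\phi|x|^\alpha f,\qquad
J(f)=\int_{\{f>0\}}\phi\,|f^{p-2}f'|^\beta f .
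\]
Let $\cA$ be the class of those $f$ for which all three are finite. The
{\bf weighted Cram\'er--Rao product} of $f\in\cA$ is
\begin{equation}\label{C}
\cC(f)=\frac{J(f)^{1/\beta}\,\mu(f)^{\gamma/\alpha}}{M(f)^{\,p-n\eps/\alpha}} .
\end{equation}
\end{defn}

The exponents are forced by invariance under $f\mapsto sf(\cdot/t)$, $s,t>0$. In
particular, it makes no difference whether $f$ is normalized to be a probability
density. For $c=0$, (\ref{C}) is a power of the product in \cite{LYZ}.

Theorem \ref{T2} shows that for $1<\alpha\le2$ the generalized Gaussian minimizes
$\cC$ exactly when $p\ge\min\{1,\beta c/n\}$. The substantial case is $c>0$, $p<1$.
There the route of \cite{LYZ,YS} is unavailable, because the generalized Gaussian is
not extremal in the weighted Stam inequality (Remark \ref{R}).

For $p>1/\alpha$ and $\gamma>0$, the substitution $u=f^{p-1/\alpha}$ turns a lower
bound on $\cC$ into an inequality of Caffarelli--Kohn--Nirenberg type \cite{CKN}.
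The closest earlier results come from that theory. Sharp inequalities for
log-concave homogeneous weights on convex cones \cite{Ng,BDK} cover the half-line,
but not the whole line. For radial power weights, Felli and Schneider \cite{FS}
found a threshold of linear instability, and Dolbeault, Esteban and Loss \cite{DEL}
proved symmetry up to it. See \cite{DELM,DZ} for subcritical and logarithmic
versions, and \cite{FLZ} for non-quadratic gradient terms. These works concern
inequalities of Sobolev or Stam type, with no moment. In the region where symmetry
is broken, the linearized constant was computed in \cite{BDMN} for quadratic Fisher
information in dimensions at least two. Our main step, Theorem \ref{T1}, is a
nonlinear inequality in the corresponding region on the line, with the linearized
constant, for every $1<\alpha\le2$.

\section{Generalized $p$-Gaussian densities and their perturbations}

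Put $W(x)=|x|^\alpha/\alpha$. Up to a dilation and a constant factor, the
generalized $p$-Gaussian is
\[
G=(1+\eps W)_+^{-1/\eps}\quad(p\ne1),\qquad G=e^{-W}\quad(p=1).
\]
Let $P(s)=(1-s^{p-1})/\eps$, with $P(s)=\log s$ if $p=1$. Let $\Psi(s)=\int_0^sP$
and $R(f)=\int\phi f^p$. Then $P(G)=-W$ on $\{G>0\}$.

\begin{defn}
The {\bf relative Fisher information} and the {\bf relative entropy} of $f\in\cA$ are
\[
\cI(f)=\int\phi f\Big(\frac{|P(f)'|^\beta}{\beta}+xP(f)'+W\Big),\qquad
\cF(f)=\int\phi\big(\Psi(f)-\Psi(G)+W(f-G)\big).
\]
\end{defn}

Young's inequality gives $\cI(f)\ge0=\cI(G)$. The value $G(x)$ is the unique
minimizer of $\Psi(s)+W(x)s$ over $s\ge0$. Hence $\cF(f)\ge0$, with equality only
for $f=G$.

By H\"older's inequality, $x\phi(f^p)'$ is integrable. Thus
$x^nf^p(x)\le\int_x^\infty t^n|(f^p)'|\to0$ as $x\to\infty$, and similarly at
$-\infty$. Integration by parts gives
\begin{equation}\label{I}
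\cI(f)=\frac{J(f)}\beta-\frac np R(f)+\frac{\mu(f)}\alpha .
\end{equation}
Therefore $J(G)=\mu(G)=nR(G)/p$. Since also $R(G)=M(G)+\eps\mu(G)/\alpha$,
\[
\cC(G)=\Big(\frac n{p-n\eps/\alpha}\Big)^{1-n\eps/\alpha}M(G)^\eps .
\]
For $p<1$, $M(G)=\frac2\alpha(\frac\alpha\eps)^{n/\alpha}
{\rm B}(\frac n\alpha,\frac1\eps-\frac n\alpha)$.

Call $f$ {\it normalized} if $M(f)=M(G)$ and $\mu(f)=\mu(G)$. The invariances of
$\cC$ allow us to normalize any $f\in\cA$. For normalized $f$ we have
$p\eps\cF(f)=R(G)-R(f)$, so
\begin{equation}\label{key}
\frac{J(f)-J(G)}\beta=\cI(f)-n\eps\,\cF(f),
\end{equation}
where the last term is absent if $p=1$.

\begin{lem}\label{L1}
Let $c>0$, $p\le1$ and $\Lambda>\max\{\lambda,0\}$. Then some normalized $f\in\cA$
satisfies $\cI(f)<\Lambda\cF(f)$.
\end{lem}

{\bf Proof:} We use a second variation, as in \cite{FS,BDMN}. Let
$\eta\in C_c^\infty(\bbR\setminus\{0\})$ be odd and nonzero. For small $t$, the
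function $f_t=G+tG^{2-p}\eta$ is positive and normalized, and
\[
\lim_{t\to0}\frac{\cI(f_t)}{\cF(f_t)}
=\frac{(\beta-1)\int G|x|^{c+2-\alpha}\eta'^2}{\int\phi\,G^{2-p}\eta^2}.
\]
If $\lambda>0$, then $n<\alpha$. For $\eta=[x]^{\alpha-n}$ the numerator is
$\lambda\int G\eta'$, and the denominator is $-\int G'\eta=\int G\eta'$. Cutting
$\eta$ off at scales $\delta\to0$ and $L\to\infty$ changes the numerator by
$O(\delta^{\alpha-n}+G(L)L^{\alpha-n})\to0$.

If $\lambda\le0$, then $\int_0^1x^{\alpha-2-c}\rd x=\infty$. Hence
$\eta={\rm sgn}\,x$ can be cut off near $0$ at arbitrarily small cost in the
numerator. The cutoff at infinity costs $O(G(L)L^{n-\alpha})\to0$. \qed

\begin{rem}\label{R}
The moment cancels in $\cI-\cF$. The inequality $\cI\ge\cF$ at fixed mass is the
additive form of the Stam inequality with extremal $G$. By Lemma \ref{L1} it is
false whenever $c>0$ and $p\le1$.
\end{rem}

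For $c\ge0$, the next lemma belongs to the half-line theory of \cite{LYZ,Ng}. We use
the transport method of \cite{CNV,LYZ}, with the map modified so that $c<0$ is
covered as well.

\begin{lem}\label{L2}
Let $p<1$ and $\gamma>0$. If $f\in\cA$ is even and nonincreasing on $(0,\infty)$,
then $\cC(f)\ge\cC(G)$.
\end{lem}

{\bf Proof:} Normalize $f$, so that $R(f)\le R(G)$. On $\{f>0\}$ define $T$ by
$\int_0^x\phi f=\int_0^{T(x)}\phi G$. Put $r=T/x$ and $d=xT'/T$. Then $r$ is bounded
near $0$, and $r^nd=f/G(T)$. Set
\[
V=x\Big(1+\frac{r^{n\eps}-1}{n\eps}\Big).
\]
Since $n\eps<1$, we have $V\le T$ for $x>0$. Since $d^\eps\le1+\eps(d-1)$,
\[
\frac{(\phi V)'}\phi=n+\frac{r^{n\eps}-1}\eps+r^{n\eps}(d-1)
\ge n-\frac1\eps+\frac1\eps\Big(\frac f{G(T)}\Big)^\eps .
\]
With $F_\delta=(f^p-\delta)_+$, Young's inequality gives
\[
p\Big(\frac{J(f)}\beta+\frac{\mu(G)}\alpha\Big)\ge-\int\phi T(f^p)'
\ge-\int\phi VF_\delta'=\int(\phi V)'F_\delta .
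\]
Letting $\delta\downarrow0$ bounds the left side below by
$(n-1/\eps)R(f)+R(G)/\eps\ge nR(G)$. Thus $J(f)\ge J(G)$. \qed

\section{Main sharp inequalities}

We begin with the inequality that replaces the Stam inequality. It is proved in the
Appendix.

\begin{thm}\label{T1}
{\rm(The relative Fisher information inequality.)} Let $1<\alpha\le2$,
$0<c<\alpha-1$ and $n/(n+\alpha)<p\le1$. If $f\in\cA$ and $M(f)=M(G)$, then
\[
\cI(f)\ge\Big(1-\frac c{\alpha-1}\Big)\cF(f),
\]
with equality only for $f=G$. The constant is optimal.
\end{thm}

\begin{thm}\label{T2}
{\rm(The sharp weighted Cram\'er--Rao inequality.)} Let $c>-1$, assume
{\rm(\ref{range})}, and put $p_*=\min\{1,\beta c/(1+c)\}$. If $1<\alpha\le2$, then
\begin{equation}\label{CR}
\cC(f)\ge\cC(G)\quad\hbox{for all }f\in\cA
\end{equation}
holds if and only if $p\ge p_*$. When it holds and $c>0$, equality occurs only for
$f=sG(\cdot/t)$.

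If $\alpha>2$, then {\rm(\ref{CR})} still fails for $p<p_*$, and it holds when
$p\ge1$ or $c\le0$.
\end{thm}

{\bf Proof:} Note that $\lambda-n\eps=np-\beta c$. Only Case 3 uses $\alpha\le2$.

{\bf Case 1:} $p<p_*$. Then $c>0$ and $n\eps>\max\{\lambda,0\}$. Lemma \ref{L1} and
(\ref{key}) give a normalized $f$ with $J(f)<J(G)$.

{\bf Case 2:} $p\ge1$. Both terms on the right of (\ref{key}) are nonnegative.
Equality requires $\cF(f)=0$ if $p>1$, and $(\log f)'=-W'$ on $\{f>0\}$ if $p=1$.
Either condition forces a normalized $f$ to equal $G$.

{\bf Case 3:} $c>0$ and $p_*\le p<1$. Then $\beta c<n$, that is, $c<\alpha-1$.
For normalized $f$, Theorem \ref{T1} and (\ref{key}) give
\[
J(f)-J(G)\ge\beta(np-\beta c)\,\cF(f)\ge0 .
\]
The first inequality is strict unless $f=G$.

{\bf Case 4:} $c\le0$ and $p<1$. Here $\gamma>0$. By truncation we may assume that
$f$ is bounded. In the variable $Y=\int_0^x\phi^{1-\alpha}$,
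\[
J=\int|f^{p-1-1/\alpha}\partial_Yf|^\beta\rd Y,\quad
M=\int|x|^{c\alpha}f\rd Y,\quad \mu=\int|x|^{n\alpha}f\rd Y .
\]
Apply symmetric decreasing rearrangement in $Y$. By the P\'olya--Szeg\H{o} and
Hardy--Littlewood inequalities, $J$ and $\mu$ do not increase and $M$ does not
decrease. So $\cC$ does not increase, and Lemma \ref{L2} applies. \qed

For example, when $\alpha=2$ and $p<1$, the exact condition is $c\le p/(2-p)$.

The next theorem bounds the loss when (\ref{CR}) fails. The loss comes from
concentration on one side of a zero of the weight; compare \cite{Pa} for monomial
weights.

\begin{thm}\label{T3}
{\rm(The largest possible loss.)} Let $\alpha>1$, $c>0$ and
$\max\{c/n,\,n/(n+\alpha)\}<p<1$. Then $\cC(f)\ge2^{p-1}\cC(G)$ for all $f\in\cA$.
If $c\ge1/(\alpha-1)$, this constant is optimal.
\end{thm}

{\bf Proof:} Let $M_\pm,\mu_\pm,J_\pm$ be the integrals over the two half-lines. On
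each half-line, decreasing rearrangement with respect to $\phi\rd x$ preserves
$M_\pm$ and does not increase $\mu_\pm$. It does not increase $J_\pm$ either:
$\phi$ increases with $|x|$, so intervals starting at $0$ have the least weighted
perimeter. Apply Lemma \ref{L2} to the even extensions. With
$s=1/\beta+\gamma/\alpha>\eps$, this gives
\[
\big(J_\pm^{1/\beta}\mu_\pm^{\gamma/\alpha}\big)^{1/s}
\ge\big(2^{-\eps}\cC(G)\big)^{1/s}M_\pm^{1-\eps/s}.
\]
The left side is superadditive by H\"older's inequality, and the right side is
subadditive. Adding proves the bound.

If $c\ge1/(\alpha-1)$, then $p>c/n\ge1/\alpha$ and $\int_0^1\phi^{1-\alpha}=\infty$.
So there are Lipschitz functions $0\le\chi_\delta\le1$, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[\delta,\infty)$, with
$\int\phi|\chi_\delta'|^\beta\to0$. For $f_\delta=\chi_\delta^{1/(p-1/\alpha)}G$,
each of $M,\mu,J$ tends to half of its value at $G$. Thus
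$\cC(f_\delta)\to2^{-\eps}\cC(G)$. \qed

For $c\ge1/(\alpha-1)$ we have $c/n\ge n/(n+\alpha)$, so $p>c/n$ already implies
(\ref{range}). This gives the following consequence.

\begin{cor}
For every $\alpha>2$ the criterion $p\ge p_*$ fails. Indeed, if
$1/(\alpha-1)\le c<\alpha-1$, then $p_*<1$, and $\inf\cC=2^{p-1}\cC(G)<\cC(G)$ for
all $p\in[p_*,1)$.
\end{cor}

\begin{rem}
Two questions remain for $0<c<1/(\alpha-1)$ and $p<1$. We do not determine the exact
range of {\rm(\ref{CR})} when $\alpha>2$. When {\rm(\ref{CR})} fails, we locate
$\inf\cC$ only within the factor $2^{1-p}$.
\end{rem}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

For $r\in\bbR$ put
\[
\rho=[r]^{\alpha-1},\qquad e(r)=\rho(r-1)-(\beta-1)(\rho-1).
\]
Then $e(1)=0$ and $e'(r)=\alpha(r-1)|r|^{\alpha-2}$, so $e(r)>0$ for $r\ne1$. For
$r\ge1$ put $D(r)=(r^\alpha-1)/\alpha-(r-1)$.

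\begin{lem}\label{LA}
Let $1<\alpha\le2$.

{\rm(i)} For $r\ge1$ we have $\alpha D\le e\le\beta D$ and
$D+e/\beta=(r-1)(\rho-1)$. Moreover, $e/\rho$ is strictly increasing and at most
$r-1$.

{\rm(ii)} Let $A>0$, and let $\rho_\pm,e_\pm$ be the values at $r=1\mp A$. Then
$e_+\ge e_-$, $0<\rho_++\rho_-\le2$, and
\begin{equation}\label{E}
(e_+-e_-)\Big(\frac{A\rho_-}{e_-}-1\Big)+A(\rho_--\rho_+)-2e_-\ge0 .
\end{equation}
\end{lem}

{\bf Proof:} (i) We have $D'=\rho-1$ and
$\rho-1\le(r-1)r^{\alpha-2}\le(\rho-1)/(\alpha-1)$. Integration gives the bounds on
$e$. The identity and the bound on $e/\rho$ follow from the definitions, and
$(e/\rho)'=1-r^{-\alpha}$.

(ii) Put $w_\pm(s)=|1\mp s|^{\alpha-2}$, so that $w_+\ge w_-$. Then
\[
e_\pm=\alpha\int_0^As\,w_\pm\rd s,\qquad
b_\pm:=\int_0^Aw_\pm\rd s=(\beta-1)|\rho_\pm-1| .
\]
This gives $e_+\ge e_-$ and $\rho_++\rho_-\le2$. Also $|\rho_+|<\rho_-$.

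Since $e_-=A\rho_--b_-$ and $e_+=b_+-A\rho_+$, the left side of (\ref{E}) equals
\[
\frac{e_+}{e_-}\,b_--b_++e_+-e_- .
\]
If $A\le1$, then $w_+/w_-$ is nondecreasing on $(0,A)$. Hence
$e_+/b_+\ge e_-/b_-$, which proves (\ref{E}). If $A>1$, the expression is at least
$b_--b_++e_+-e_-=2b_--A(\rho_++\rho_-)$. This is nonnegative, because
$b_-\ge A\rho_-/(A+1)$ and $-\rho_+\ge\rho_-(A-1)/(A+1)$. \qed

{\bf Proof of Theorem \ref{T1}:} Optimality follows from Lemma \ref{L1}. We show
that $\cI-\lambda\cF$ has a minimizer at fixed mass, and that every minimizer equals
$G$. This variational approach to best constants goes back to Rothaus \cite{Ro}.
To exclude an asymmetric minimizer, we compare its two halves at points where they
deviate from $G$ by the same amount.

The hypotheses imply
\begin{equation}\label{par}
0<\lambda\le k:=1-c(\alpha-1)<1,\qquad \alpha-n=(\alpha-1)\lambda,\qquad pn>c .
\end{equation}
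The last inequality follows from (\ref{range}) and $n>c\alpha$. Since $k>0$, the
function $\phi^{1-\alpha}$ is locally integrable.

\medskip
{\bf Step 1: a positive minimizer exists.} By H\"older's inequality,
\[
f^p(x)\le pJ(f)^{1/\beta}\Big(\int_{|t|\ge|x|}f\phi^{1-\alpha}\Big)^{1/\alpha}.
\]
Hence $L=\sup f$ is finite. Splitting the integral at $|t|=L^{-1/n}$ bounds it by
$CL^{c\alpha/n}$. Therefore
\begin{equation}\label{sup}
L^{p-c/n}\le CJ(f)^{1/\beta}.
\end{equation}
By (\ref{I}),
\[
\cI-\lambda\cF=\frac J\beta+\frac{1-\lambda}\alpha\,\mu-\frac npR
-\lambda\int\phi\Psi(f)+{\rm const}.
\]
If $p<1$, then $\int\phi\Psi(f)=(M-R/p)/\eps$. H\"older's inequality and
(\ref{range}) give $R\le C(M+\mu)^p$. If $p=1$, then $R=M$ and
$\int\phi\Psi(f)\le M\log L$. In both cases the functional is bounded below, and
$J,\mu,L$ are bounded along a minimizing sequence.

Along that sequence $(f^p)'$ is bounded in $L^\beta(\phi)$. So a subsequence
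converges locally uniformly, with weak convergence of $(f^p)'$. The moment bound and
H\"older's inequality make the tails of $M$, $R$ and $\int\phi\Psi(f)$ uniformly
small. (For $p=1$ use $f|\log f|\le Cf^{p'}$ with $p'<1$ close to $1$.) The
functionals $\mu$ and
\[
J=p^{-\beta}\sup_{\delta>0}\int\phi\,|(f^p)'|^\beta(f+\delta)^{1-\beta}
\]
are lower semicontinuous. So a minimizer exists. From now on $f$ is any minimizer.

If $p\le1/\alpha$, then $f$ has no zero, since $f^{p-1-1/\alpha}f'$ is locally
integrable while $s^{p-1-1/\alpha}$ is not integrable at $0$.

If $p>1/\alpha$, put $u=f^{p-1/\alpha}$. Both $f$ and $f^p$ are powers of $u$ with
exponent at least $\beta$. The variations $|u+t\psi|$ therefore give, locally,
\[
\big|(\phi[u']^{\beta-1})'\big|\le C\phi\,u^{\beta-1}(1+|\log u|).
\]
At a zero $x_0$ of $u\ge0$, the continuous function $\phi[u']^{\beta-1}$ must
vanish. Since $\alpha\le2$, the function $U(x)=\max_{[x_0,x]}u$ then satisfies
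$U'\le C\phi^{1-\alpha}U|\log U|$ near $x_0$. Osgood's lemma gives $U=0$ there, and
the same holds to the left of $x_0$. So the zero set is open and closed, hence empty.

\medskip
{\bf Step 2: the Euler--Lagrange equation.} Put
\[
\Pi=f^{p-1},\qquad y=-[P(f)']^{\beta-1},\qquad a=\phi\,(y-x).
\]
Then $f'/f=-[y]^{\alpha-1}/\Pi$ and $\Pi'=\eps[y]^{\alpha-1}$. The Euler--Lagrange
equation says that $a$ is locally absolutely continuous on all of $\bbR$, and that
\begin{equation}\label{EL}
S:=\frac{\Pi a'}\phi=W(y)-W(x)-g,\qquad g=-\lambda\big(P(f)+W\big)+{\rm const}.
\end{equation}
In particular, $\phi fS$ is integrable on $\bbR$, and $y,S$ are $C^1$ away from $0$.

Put $r=y/x$. We have $y'=1-c(r-1)+S/\Pi$ and $g'=\lambda[x]^{\alpha-1}(\rho-1)$.
Differentiating (\ref{EL}) and using $1-\lambda=c(\beta-1)$, we obtain
\begin{equation}\label{fS}
(fS)'=-c\,f\,[x]^{\alpha-1}e(r).
\end{equation}
Integrability of $\phi fS$ now gives
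\begin{equation}\label{tail}
fS(x)=c\int_x^\infty f\,t^{\alpha-1}e(r)\rd t\ge0\qquad(x>0).
\end{equation}
The reflection of $f$ is also a minimizer. So $S\ge0$ on both half-lines, and $a$ is
nondecreasing on $\bbR$.

Set $\Sigma=S/|x|^\alpha$, $q=|x|^\alpha/\Pi$ and $v=q\Sigma$. Let a dot denote
$x\frac{\rm d}{{\rm d}x}$. On either half-line,
\begin{equation}\label{sys}
\dot r=-n(r-1)+v,\qquad \dot\Sigma=-\alpha\Sigma+\rho v-ce,\qquad
\dot v=q(p\rho v-ce).
\end{equation}

\medskip
{\bf Step 3: if $a$ has a zero, then $f=G$.} We first claim that, for $x_1\ge0$,
\begin{equation}\label{SD}
a\ge0\ \hbox{on }(x_1,\infty)\quad\Longrightarrow\quad
\Sigma\le D(r)\ \hbox{on }(x_1,\infty).
\end{equation}
On this interval $r\ge1$. Let $K=x^\alpha(D-\Sigma)=g-x^\alpha(r-1)$. By (\ref{par})
and concavity of $r^{\alpha-1}$,
\begin{equation}\label{K}
\dot K=x^\alpha\big(\lambda(\rho-1)-(\alpha-n)(r-1)-v\big)\le-x^\alpha v\le0 .
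\end{equation}
If $K<0$ somewhere, then $\Sigma>D\ge e/\beta$ from that point on. By (\ref{fS}),
$x^{\beta c}fS$ is then positive and nondecreasing. So
$\phi fS\ge Cx^{\lambda-1}$ with $C>0$, contradicting integrability. This proves
(\ref{SD}).

Now let $a(x_1)=0$. By reflection we may assume $x_1\ge0$. On $(x_1,\infty)$ we have
$a\ge0$ and $r-1=ax^{-n}$. By (\ref{SD}) and $D\le(r-1)^2/2$,
\[
0\le a'\le\frac{x^{\alpha-2-c}}{2\Pi}\,a^2 .
\]
As $\alpha-2-c>-1$, Gronwall's lemma gives $a=0$ on $[x_1,\infty)$. The equations
(\ref{sys}) for $(r,\Sigma)$, with $q$ regarded as a given coefficient, are Lipschitz
near the solution $(1,0)$. Hence $a=0$ on $(0,\infty)$. So $a(0)=0$, and reflection
gives $a\equiv0$. Then $P(f)+W$ is constant, and $M(f)=M(G)$ yields $f=G$.

It remains to exclude the case where $a$ has no zero. By reflection assume $a<0$ on
$\bbR$. For $x>0$, the subscripts $\pm$ will denote values at $\pm x$. Then
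\[
r_\pm=1\mp A_\pm,\qquad A_\pm=|a(\pm x)|\,x^{-n}>0,\qquad
\dot A_\pm=-(nA_\pm\pm v_\pm).
\]
By (\ref{tail}), $\Sigma_\pm>0$ and $v_\pm>0$.

\medskip
{\bf Step 4: bounds on the negative half-line.} In this step we work with the
reflected function and omit the subscript $-$. We claim that
\begin{equation}\label{left}
\alpha\Sigma\le e,\qquad p\rho v<ce,\qquad v<nA,\qquad
\rho v<B:=\alpha\Sigma+ce\le nA(\rho-1).
\end{equation}
By (\ref{SD}) we have $\Sigma\le D$. Lemma \ref{LA}(i) gives the first bound. It also
gives the last one, because
\[
nA(\rho-1)-\alpha D-ce=(1-n/\alpha)(e-\alpha D)\ge0 .
\]

Next let $Q=f^p(v-cA/p)$. Since $e\le\rho A$ and $n>c/p$,
\[
\dot Q=f^p\Big(cq(\rho A-e)+\frac cp(nA-v)\Big)>-\frac cp\,Q .
\]
So $x^{c/p}Q$ is strictly increasing. If $Q\ge0$ somewhere, then
$\phi fS=\phi f^pv\ge Cx^{c-c/p}$ for large $x$, with $C>0$. This is not integrable,
as $c-c/p>-1$. Hence $v<cA/p<nA$, and $\dot A\le-(n-c/p)A$.

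It follows that $\rho$ and $e/\rho$ strictly decrease in $x$. By (\ref{tail}),
\[
f^pv(x)=\frac cp\int_x^\infty\frac e\rho\,(-f^p)'\rd t<\frac{ce}{p\rho}\,f^p(x),
\]
so $p\rho v<ce$. Finally, $\Pi\ge\eps\int_0^xt^{\alpha-1}\rho\rd t
\ge\eps x^\alpha\rho/\alpha$, which means $\eps\rho v\le\alpha\Sigma$. Adding the
last two bounds gives $\rho v<B$. This proves (\ref{left}).

Both $A_+$ and $A_-$ decrease from $\infty$ to $0$ with nonzero derivative. We may
therefore use their common value $A$ as the independent variable. Define $x_\pm(A)$
by $A_\pm(x_\pm)=A$, evaluate all quantities with subscript $\pm$ at $x_\pm(A)$, and
put
\[
\theta(A)=\max\Big\{\frac{\Sigma_+}{\Sigma_-},\ \frac{v_+}{v_-}\Big\}>0 .
\]

\medskip
{\bf Step 5: $\theta<1$ for large $A$.} Let $a_0=|a(0)|$, $\Pi_0=\Pi(0)$ and
$g_0=g(0)$. For the reflected function, $K$ is nonnegative by (\ref{SD}) and strictly
decreasing by (\ref{K}). Since $n<\alpha$, it tends to $g_0$ at the origin. Thus
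$g_0>0$.

As $x\to0$ from either side, $y\sim-a_0|x|^{-c}$. By (\ref{EL}),
\[
P(f)'\sim a_0^{\alpha-1}|x|^{k-1},\qquad
(\log|a|)'\sim-\frac{P(f)'}{\alpha\Pi_0}.
\]
Put $z=(a_0/A)^{1/n}$ and $\tau=a_0^{\alpha-1}z^k/k=z^\alpha A^{\alpha-1}/k$. As
$A\to\infty$ we have $x_\pm\sim z$, $\tau\to0$ and $z^\alpha=o(\tau)$. Integrating,
and using $x_\pm^n=|a(\pm x_\pm)|/A$, we find
\[
g_\pm=g_0\mp\lambda\tau+o(\tau),\quad \Pi_\pm=\Pi_0\mp\eps\tau+o(\tau),\quad
x_\pm^\alpha=z^\alpha\Big(1\mp\frac\tau{n\Pi_0}+o(\tau)\Big).
\]
By (\ref{EL}), $\Sigma_\pm=((A\mp1)^\alpha-1)/\alpha-g_\pm/x_\pm^\alpha$. Consequently
\begin{align*}
\log\frac{q_+}{q_-}&=-\frac{2\tau}{\Pi_0}\Big(\frac1n-\eps+o(1)\Big),\\
\Sigma_+-\Sigma_-&=-\frac{2A^{\alpha-1}}k\Big(k-\lambda+\frac{g_0}{n\Pi_0}+o(1)\Big).
\end{align*}
By (\ref{par}), both are negative for large $A$. Since $v=q\Sigma$, we get
$\theta<1$.

\medskip
{\bf Step 6: the contradiction.} Primes now denote derivatives in $A$. By (\ref{sys}),
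\[
(\log\Sigma_\pm)'=\frac{\alpha+ce_\pm/\Sigma_\pm-\rho_\pm q_\pm}{nA\pm v_\pm},\qquad
(\log v_\pm)'=\frac{q_\pm(ce_\pm/v_\pm-p\rho_\pm)}{nA\pm v_\pm}.
\]
Fix $A$ with $\theta(A)<1$. We show that each ratio attaining the maximum in $\theta$
has logarithmic derivative at least
\[
\omega=\Big(\frac1\theta-1\Big)\frac{c\alpha}{2nA}.
\]
In both cases we use $e_+\ge e_-\ge\alpha\Sigma_-$ and $v_+<v_-<nA$.

{\bf Case 1:} $\Sigma_+=\theta\Sigma_-$. Then $q_+\le q_-$, so $w=q_+\Sigma_-$ lies
in $[v_+,v_-]$. By (\ref{left}), $B-\rho_+w>0$. Hence
\[
(\log\Sigma_+)'\ge\frac{B-\rho_+w}{\Sigma_-(nA+w)}+\omega .
\]
Moreover,
\[
\frac{B-\rho_+w}{nA+w}\ge\frac{B-\rho_-w}{nA-w}\ge\frac{B-\rho_-v_-}{nA-v_-}
=\Sigma_-(\log\Sigma_-)' .
\]
The second inequality holds because $B<nA\rho_-$. After clearing denominators, the
first reads
\[
w\big(nA(\rho_--\rho_+)-2B+w(\rho_++\rho_-)\big)\ge0 .
\]
This follows from (\ref{left}) and Lemma \ref{LA}(ii), since
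$\rho_--\rho_+\ge2(\rho_--1)$.

{\bf Case 2:} $v_+=\theta v_-$. Then $q_+\ge q_-$. Write $v=v_-$. By (\ref{left}),
$ce_+-p\rho_+v>0$. Hence
\[
(\log v_+)'\ge\frac{ce_+-p\rho_+v}{\Sigma_-(nA+v)}+\omega,\qquad
(\log v_-)'=\frac{ce_--p\rho_-v}{\Sigma_-(nA-v)} .
\]
The first fraction minus the second has the sign of
\[
(e_+-e_-)\Big(\frac{nA}v-1\Big)+\frac{pn}c\,A(\rho_--\rho_+)-2e_-
+\frac{pv}c(\rho_++\rho_-).
\]
Here $pn/c>1$, and (\ref{left}) then gives $nA/v>A\rho_-/e_-$. So the expression is
nonnegative by (\ref{E}).

The function $\theta$ is locally Lipschitz. We have shown that, almost everywhere on
$\{\theta<1\}$,
\[
\theta'\ge\frac\kappa A(1-\theta),\qquad \kappa=\frac{c\alpha}{2n}>0 .
\]
By Step 5 there is $A_0$ with $\theta(A_0)<1$. As $A$ decreases from $A_0$, the
condition $\theta<1$ persists, and
\[
1-\theta(A)\ge\big(1-\theta(A_0)\big)(A_0/A)^\kappa .
\]
For small $A$ this contradicts $\theta>0$. So $a$ has a zero, and $f=G$ by Step 3.
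Thus $G$ is the only minimizer of $\cI-\lambda\cF$, and the minimum is $0$. \qed

\end{document}
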